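# Asymptotically Tight Bounds for Online Pricing of Small, Balanced Multi-Resource Jobs

Claude

*Autonomous unpublished manuscript*

## Abstract

A cloud provider sells $R$ resource types to users who arrive online with small jobs. Values per unit of resource vary by a factor $\gamma$, and total demand is unbounded. For one resource, the optimal competitive ratio is $1+\ln\gamma$. Zhang, Li and Wu obtained a guarantee independent of $R$ by assuming that resource usage is balanced. We study how much balance can help when every job's smallest normalized demand is at least $\eta$ times its largest.

We determine the excess of the optimal ratio over $1+\ln\gamma$ up to absolute constant factors, for all $R\ge2$, $\gamma\ge1$ and $0<\eta<1$. For fixed $\eta$ and $R\to\infty$, we also find the exact constants in two regimes. If $\ln R=o(\ln\gamma)$, the optimal ratio is
$$\ln\gamma+\left(\Big(\frac{1-\eta}{1+\eta}\Big)^2+o(1)\right)\ln R.$$
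If $\gamma$ is fixed, it tends to $(1+\ln\gamma)/\eta$. The lower bounds hold for randomized algorithms that see the values, and deterministic posted prices match them. Up to doubly logarithmic terms, both formulas extend to reusable resources with scheduling slack.

## 1 Introduction

A cloud job needs processors, memory and storage at the same time. If one of them runs out, the others cannot be sold, and this makes several resources harder to price online than one. However, providers size their data centers to fit their workloads, so a job may take comparable shares of all resources. We ask how much of the difficulty then remains.

Zhang, Li and Wu [1] price each resource separately with their optimal single-resource function. They assume that the smallest final utilization is at least $\eta$ times the largest. For large total demand, they obtain the competitive ratio
$$\max\Big\{\frac{1+\ln\gamma}{\eta},\ 1+\ln\gamma+\theta\Big\},\tag{1}$$
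where $\theta$ is independent of $R$ but grows polynomially in $\gamma$. For jobs that may be scheduled within $\lambda$ times their length, their bound is at least $\frac{\lambda+1}{\lambda-1}\cdot\frac{1+\ln\gamma}{\eta}$. In neither setting do they give a lower bound for arbitrary algorithms.

Final utilization depends on the algorithm. To compare algorithms on the same inputs, we require balance of every possible set of served jobs, which is equivalent to requiring it of each job. Our upper bounds use this stronger hypothesis. Our lower-bound instances satisfy the balance condition of [1] whatever the algorithm does. Throughout, jobs are small and total demand is unbounded. Let
$$\kappa=\frac{1-\eta}{1+\eta}.$$

First, we design posted prices whose ratio approaches at most
$$\frac1\eta+\min\Big\{\ln\gamma+\kappa^2\ln R,\ \frac{\ln\gamma}{\eta}\Big\}$$
as the job size tends to zero. These prices are coupled. A sale can lower the price of an individual resource, but it never lowers the price of a balanced bundle.

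Second, we prove that no online algorithm improves either constant. For fixed $\eta$, the coefficient $\kappa^2$ is optimal when $R\to\infty$ and $\ln R=o(\ln\gamma)$. The best guarantee valid for all $R$ is exactly $(1+\ln\gamma)/\eta$. Thus, for balanced jobs, the first term of (1) is necessary and the second can be dropped. For all parameters, the optimal ratio is
$$1+\ln\gamma+\Theta\Big(\min\Big\{\kappa+\kappa^2\ln R,\ \frac{1-\eta}{\eta}(1+\ln\gamma)\Big\}\Big).$$
The bounds are also informative for small systems. For $R=4$, $\eta=1/2$ and $\gamma=10$, the optimal ratio lies between $3.77$ and $4.06$, while (1) exceeds $6.6$.

Third, we show that coupling matters. If one nondecreasing pricing function is applied to each resource separately, the ratio is at least $\ln\gamma+\ln R$ once $\gamma^{1-\eta}\ge R$. At $\eta=1/2$, this coefficient of $\ln R$ is nine times the optimal one.

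In addition, we treat the elastic scheduling model of [1]. For fixed $\eta$, both sharp formulas remain valid, up to doubly logarithmic terms, with $\gamma$ replaced by $\gamma\lambda/(\lambda-1)$.

Sec. 2 discusses earlier work. Sec. 3 treats resources that are sold once, Sec. 4 treats reusable resources, and Sec. 5 concludes.

## 2 Related Work

The ratio $1+\ln\gamma$ for online knapsack with small items is due to Zhou, Chakrabarty and Lukose [2]. Their lower bound uses gradually rising values, as does the earlier work of El-Yaniv et al. [3] on one-way trading. Our Lemma 3.4 is a form of that argument. Tan et al. [4, 5] extend optimal posted pricing to supply costs, with each price depending on the utilization of its own resource.

For several resources, exponential prices go back to Awerbuch, Azar and Plotkin [6] and underlie the packing framework of Buchbinder and Naor [7]. Yang et al. [8] give an $O(\log(\gamma R))$ guarantee for multidimensional knapsack with equal capacities and no balance assumption. Such bounds do not isolate the additive cost of the extra resources or its dependence on $\eta$. We know of no earlier matching bounds for balanced demands.

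Three further ingredients are borrowed. The soft maximum is a standard potential in packing; see Young [9]. Inequality (5) is a classical relative of the Kantorovich inequality; see Karamata [10]. The shrinking sets in Theorem 3.8 follow an idea of Azar, Naor and Rom [11]. Work on online convex packing, such as that of Chan, Huang and Kang [12], assumes a monotone gradient. We need monotonicity only along balanced directions, and our main lower bound shows that the resulting gain is the largest possible.

For reusable resources, Sun et al. [13], Ekbatani et al. [14] and Chen et al. [15] prove guarantees logarithmic in the ratio of longest to shortest duration. In Sec. 4 that ratio is unbounded, and slack takes its place. For one resource and equal value densities, Schwiegelshohn and Schwiegelshohn [16] obtain a logarithmic dependence on slack on many machines. Our reduction shares their use of increasingly long jobs with a common start.

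## 3 Pricing Balanced Demands: the Basic Case

| Symbol | Meaning |
|---|---|
| $R\ge2$ | number of resources, each of capacity 1 |
| $d_i,\ v_i$ | demand vector and value of user $i$ |
| $\bar a,\ \min a,\ \max a$ | average, smallest and largest coordinate of $a$ |
| $\rho$ | utilization vector |
| $\eta\in(0,1),\ \kappa$ | balance parameter, and $(1-\eta)/(1+\eta)$ |
| $\bar\eta$ | $\eta+(1-\eta)/R$ |
| $V_{ol},\ V_{opt}$ | online and optimal offline welfare |

### 3.1 The Resource Allocation Problem

A finite sequence of users arrives, and each must be served or refused on arrival. The offline problem is
$$V_{opt}=\max\Big\{\sum_i v_ix_i:\ \sum_i x_id_i\le\mathbf 1,\ x_i\in\{0,1\}\Big\}.$$
A posted-price mechanism does not see $v_i$. It publishes a price vector $y$, and user $i$ buys exactly when $v_i\ge\langle y,d_i\rangle$.

**Assumption 1.** Every user has $d_i\ne0$ and $1\le v_i/\bar d_i\le\gamma$.

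**Assumption 2.** Every user has $\max d_i\le\delta$, where $\delta>0$ is small.

**Assumption 3.** Every $d_i$ lies in $K=\{a\ge0:\min a\ge\eta\max a\}$.

Assumption 1 is the value assumption of [1] in a different unit of money. It implies $V_{opt}\le\gamma$. The set $K$ is a convex cone, so all utilization vectors lie in it. Every $a\in K$ satisfies $\bar a\ge\bar\eta\max a$.

**Definition 3.1.** The optimal ratio $\alpha^*=\alpha^*(R,\eta,\gamma)$ is the infimum of all $\alpha$ such that, for some $\delta>0$, some online algorithm satisfies $\alpha\,\mathbb E[V_{ol}]\ge V_{opt}$ on every input obeying Assumptions 1–3. The algorithm may randomize and may see each arriving value.

We define $\alpha^f$ in the same way, with the same benchmark, for deterministic algorithms that may serve fractions of users. Serving each user in proportion to its acceptance probability shows that $\alpha^f\le\alpha^*$.

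### 3.2 Pricing Function Design

For $q\ge1$ and $z\in\mathbb R^R$, define
$$\phi(z)=\frac1q\ln\Big(\frac1R\sum_re^{qz_r}\Big),\qquad \pi_r(z)=\frac{e^{qz_r}}{\sum_se^{qz_s}},$$
$$\Psi(z)=e^{\phi(z)},\qquad p(z)=\nabla\Psi(z)=\Psi(z)\pi(z).$$
Then
$$\min z\le\phi(z)\le\max z,\qquad z_r=\phi(z)+\tfrac1q\ln\big(R\pi_r(z)\big).\tag{2}$$

The choice $q=1$ gives separate exponential prices. A larger $q$ tracks the fullest resource more closely, but it lets prices fall. In this subsection we take $q=\kappa^{-2}$. By (2), every $z\in K$ satisfies
$$\max z\le U(\phi(z)),\qquad\text{where}\quad U(s)=\min\{s+\kappa^2\ln R,\ s/\eta\}.\tag{3}$$

**Lemma 3.2.** Let $q=\kappa^{-2}$. For all $z$ and all $a,b\in K$,
$$\langle p(z+a),b\rangle\ge\langle p(z),b\rangle,\qquad \Psi(z+a)-\Psi(z)\le e^{q\max a}\langle p(z),a\rangle.$$

*Proof.* Consider the segment $z+sa$, $0\le s\le1$, and let $E$ denote averaging over resources with weights $\pi(z+sa)$. Differentiation gives
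$$\frac{d}{ds}\ln p_r=qa_r-(q-1)E[a].\tag{4}$$
This is at most $q\max a$, so integrating $\langle p,a\rangle$ proves the second inequality.

By (4), the derivative of $\langle p,b\rangle$ is $q\Psi\cdot\big(E[ab]-(1-\kappa^2)E[a]E[b]\big)$. It remains to show that
$$E[ab]\ge\frac{4\eta}{(1+\eta)^2}E[a]E[b]=(1-\kappa^2)E[a]E[b].\tag{5}$$
We may assume $\max a=\max b=1$. Then $(a_r-\eta b_r)(b_r-\eta a_r)\ge0$, that is, $(1+\eta)^2a_rb_r\ge\eta(a_r+b_r)^2$. Averaging and using $E[(a+b)^2]\ge(E[a]+E[b])^2\ge4E[a]E[b]$ gives (5). ∎

Like the single-resource function of [1], our prices have a flat part, an exponential part and a cutoff.

> **Algorithm 1: Coupled posted prices.** Choose $\mu\in[\bar\eta,1]$. For $\delta<1/2$, set
> $$\alpha=\frac{\mu/\bar\eta+U(\ln(\gamma/\mu))}{1-2\delta}.$$
> 1. While $\alpha\bar\rho<\mu$, post $\mu p(0)=(\mu/R)\mathbf1$. Let $\rho^0$ be the utilization when this stage ends.
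> 2. From then on, let $z=\alpha(\rho-\rho^0)$. While $\mu\Psi(z)<\gamma$, post $\mu p(z)$.
> 3. Post infinite prices.

**Theorem 3.3.** Under Assumptions 1–3, Algorithm 1 respects all capacities. As $\delta\to0$, its competitive ratio is at most
$$\mu/\bar\eta+U(\ln(\gamma/\mu))+1-\mu+o(1).$$
In particular, $\mu=1$ gives
$$\alpha^*\le\frac1{\bar\eta}+\min\Big\{\ln\gamma+\kappa^2\ln R,\ \frac{\ln\gamma}\eta\Big\}\le\frac{1+\ln\gamma}{\eta}.\tag{6}$$

*Proof.* Stage 1 uses at most $\mu/(\alpha\bar\eta)+\delta$ of any resource. By (3), Stage 2 uses at most $U(\ln(\gamma/\mu))/\alpha+\delta$. These amounts sum to 1.

Every user in Stage 1 buys, so the ratio is 1 if that stage never ends. Otherwise, let $V_1,V_2$ be the welfare from the two stages, and let $Q$ be the payments in Stage 2. Then $\bar\rho^0\le V_1$ and $Q\le V_2$. Put $c=\alpha e^{q\alpha\delta}\ge1$, and let $y=\mu p(z)$ for the final $z$. Summing the second inequality of Lemma 3.2 over the sales in Stage 2 gives
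$$\|y\|_1=\mu+\mu(\Psi(z)-1)\le\alpha\bar\rho^0+cQ.$$
If Stage 3 is reached, then $V_{opt}\le\gamma\le\|y\|_1\le cV_{ol}$.

Suppose it is not reached. By the first inequality of Lemma 3.2, every user $i$ was quoted at most $\langle y,d_i\rangle$. Hence $\max\{0,v_i-\langle y,d_i\rangle\}$ is zero for a user who declined, and is at most value minus payment for a user who bought. Therefore
$$V_{opt}\le\|y\|_1+(V_1-\mu\bar\rho^0)+(V_2-Q)\le V_{ol}+(\alpha-\mu)\bar\rho^0+(c-1)Q\le(c+1-\mu)V_{ol}.$$
Now let $\delta\to0$. ∎

### 3.3 Lower Bounds for All Online Algorithms

Fix a deterministic fractional algorithm that is $\alpha$-competitive for some $\delta>0$. Since it is deterministic, we may construct the input in response to its decisions. Write $z=\alpha\rho$ and $A=\alpha V_{ol}$. After every prefix of the input,
$$\max z\le\alpha,\qquad A\ge V_{opt}.$$

A *batch* $(a,v)$ consists of $N$ identical users with total demand $a\in K$ and total value $v\in[\bar a,\gamma\bar a]$. We take $N$ even and large enough for Assumption 2. The algorithm *takes the amount* $x$ if it serves the fraction $x/\alpha$ of the batch. This adds $xa$ to $z$ and $xv$ to $A$.

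**Lemma 3.4.** Consider consecutive phases $1,\dots,n$ of an input. Let $A_j$ be the value of $A$ after phase $j$, and let $O_0=A_0$ be its initial value. Suppose that $A_j\ge O_j$ and that phase $j$ raises a fixed coordinate $z_r$ by at least $(A_j-A_{j-1})/w_j$, where $0<w_1\le\dots\le w_n$. Then $z_r$ rises by at least
$$\sum_{j=1}^n\frac{O_j-O_{j-1}}{w_j}.\tag{7}$$

*Proof.* In $\sum_j(A_j-A_{j-1})/w_j$, each of $A_1,\dots,A_n$ has a nonnegative coefficient. Replace $A_j$ by $O_j$. ∎

A *ramp from $u$ to $u'\ge u$* is a sequence of batches with values $u(u'/u)^{j/n}$ for $j=0,\dots,n$. Each has demand $\mathbf1$ unless stated otherwise. In Lemma 3.4, each batch is a phase whose $w$ and $O$ both equal its value. The batches after the first contribute $n(1-(u/u')^{1/n})$ to (7), which tends to $\ln(u'/u)$ as $n\to\infty$.

**Lemma 3.5.**

(a) In every reachable state, and for every $B\ge\max\{1,A\}$, we have $\alpha\ge\max z+\ln(\gamma/B)$.

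(b) $\alpha^f\ge1+\ln(\gamma/\bar\eta)$.

*Proof.* Part (a) is immediate if $B\ge\gamma$. Otherwise, append a ramp from $B$ to $\gamma$ and apply Lemma 3.4 to the fullest resource. The first term of (7) is $(B-A)/B\ge0$.

For (b), start from the empty input with a ramp from $\bar\eta$ to $\gamma$. Give the batch of value $v$ the demand $a=(1,s,\dots,s)$, where $s\in[\eta,1]$ is chosen so that $\bar a=\min\{v,1\}$. Each batch is feasible by itself. Apply Lemma 3.4 to resource 1. The first term of (7) equals 1. ∎

#### 3.3.1 Lower Bound for a Wide Range of Values

By Lemma 3.5(a), it suffices to make $\max z-\ln A$ large. We use the potential $\phi$ again, now with $q$ slightly above $\kappa^{-2}$.

The idea is to split the resources into two halves of equal $\pi$-weight and offer two complementary bundles, each heavier on one half. We then raise the value of just one bundle. The offline solution gains by combining the two, and the algorithm can keep up only by buying the bundle still on offer. Buying an amount $T$ raises $\ln A$ by at most about $T+T^2/2$, while it raises $\phi$ by about $T+q\kappa^2T^2/2$. Thus $\phi$ outgrows $\ln A$ once $q>\kappa^{-2}$, the same threshold as in Lemma 3.2.

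To make this precise, fix $0<\epsilon\le1/10$ and set
$$q=\frac1{(1-5\epsilon)\kappa^2},\qquad\sigma=\frac{\epsilon^2\kappa}4.$$

**Claim 3.6.** Suppose $2\le A\le\eta\gamma/2$ and $\max\pi(z)\le\epsilon$. There is a finite continuation of the input over which
$$\Delta\ln A\ge\ln(1+\sigma),\qquad\Delta\phi\ge(1+\sigma/4)\,\Delta\ln A.$$

Appendix A proves the claim.

**Theorem 3.7.** For $0<\epsilon\le1/10$ and $\gamma\ge2/\eta$,
$$\alpha^f\ge\ln\gamma+\min\Big\{(1-5\epsilon)\kappa^2\ln(\epsilon R),\ \frac{\epsilon^2\kappa}{16}\ln\frac{\eta\gamma}2\Big\}.$$

*Proof.* Begin with the batch $(\mathbf1,2)$. The algorithm must take some $x\ge1$, after which $A=2x$ and $\phi=x$. Since $\ln(2x)\le2x/e$, we have
$$A\ge2,\qquad\phi\ge(1+\sigma/4)\ln A.\tag{8}$$
Apply Claim 3.6 for as long as its hypotheses hold. This preserves (8). The process ends because each application multiplies $A$ by at least $1+\sigma$.

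If it ends with $A>\eta\gamma/2$, then
$$\max z-\ln A\ge\phi-\ln A\ge\frac\sigma4\ln\frac{\eta\gamma}2.$$
Otherwise it ends with some $\pi_r>\epsilon$, and (2) and (8) give
$$z_r-\ln A\ge\frac1q\ln(\epsilon R).$$
In both cases, Lemma 3.5(a) with $B=A$ completes the proof. ∎

#### 3.3.2 Lower Bound for Many Resource Types

With many resources, almost everything the algorithm buys can be made to peak on one resource. The offline solution instead chooses jobs whose peaks are disjoint.

**Theorem 3.8.** Let $M\ge5$ be an integer and let $0\le L\le\ln\gamma$. Put $k=\lceil M/\eta\rceil$ and $J=\lceil ML/(1-\eta)\rceil$. If $R\ge M^{k(J+2)}$, then
$$\alpha^f\ge1+\ln\gamma+\Big(1-\frac4M\Big)\frac{1-\eta}\eta(1+L).$$

*Proof.* Let $h=(1-\eta)/M$ and $s=1/(1+(k-1)\eta)$. Set $g_0=1$ and $g_j=e^{jL/J}$ for $1\le j\le J$. The input has phases $0,\dots,J$, each with $k$ rounds. We maintain an active set $S$ of resources, initially of size $M^{k(J+1)}\le R/k$.

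In a round of phase $j$, split $S$ into equal parts $S_1,\dots,S_M$. Let $a^m$ equal 1 on $S\setminus S_m$ and $\eta$ elsewhere. Offer the $M$ batches $(sa^m,\ sg_j\bar a^m)$. Write the resulting increase of $z$ as $\sum_mx_ma^m$, where $x_m$ is $s$ times the amount taken from batch $m$. Select an index $m$ with the smallest $x_m$, and make $S_m$ the new active set.

*The algorithm.* Let $X=\sum_mx_m$. On the new active set, the round raises $z$ by at least $(1-h)X$. Also,
$$\bar a^m\le\eta+\frac{1-\eta}k\le\eta(1+h),$$
so the round raises $A$ by at most $g_j\eta(1+h)X$. For the resource that remains active to the end, we may therefore use
$$w_j=g_j\,\frac{\eta(1+h)}{1-h}\le g_j.$$

*The offline solution.* Take the selected batch from each round of phase $j$. The corresponding sets $S\setminus S_m$ are pairwise disjoint, so every load is at most $s(1+(k-1)\eta)=1$. The total value is at least
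$$g_j\eta ks=\frac{g_j}{1+(1-\eta)/(k\eta)}\ge\frac{g_j}{1+h}=:O_j.$$

If $J\ge1$, then $L/J\le h$ and $1-e^{-x}\ge x/(1+x)$ give $\sum_{j=1}^J(1-g_{j-1}/g_j)\ge L/(1+h)$. This also holds for $J=0$, when $L=0$. Since $A$ starts at zero, these phases contribute to (7) at least
$$\frac{1-h}{\eta(1+h)^3}(1+L)\ge\frac{1-4h}{\eta}(1+L)=\Big(1+\Big(1-\frac4M\Big)\frac{1-\eta}\eta\Big)(1+L).$$

Finally, append a ramp from $e^L$ to $\gamma$. Both $w_J$ and $O_J$ are at most $e^L$. Hence Lemma 3.4 applies to the whole input, and in the limit the ramp contributes at least $\ln\gamma-L$. ∎

### 3.4 The Optimal Competitive Ratio

**Theorem 3.9.** The following statements hold for $\alpha^*$ and also for $\alpha^f$.

(a) If $\eta$ is fixed, $R\to\infty$ and $\ln R=o(\ln\gamma)$, then $\alpha^*=\ln\gamma+(\kappa^2+o(1))\ln R$.

(b) If $\eta$ and $\gamma$ are fixed, then $\alpha^*\to(1+\ln\gamma)/\eta$ as $R\to\infty$.

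(c) For all $R\ge2$, $\gamma\ge1$ and $0<\eta<1$,
$$\frac{\mathcal E}{1202}\le\alpha^*-(1+\ln\gamma)\le10\,\mathcal E,\qquad \mathcal E=\min\Big\{\kappa+\kappa^2\ln R,\ \frac{1-\eta}\eta(1+\ln\gamma)\Big\}.$$

*Proof.* The upper bounds in (a) and (b) follow from (6). For the lower bound in (a), fix $\epsilon$ in Theorem 3.7. The first term of the minimum is eventually the smaller one, and $\epsilon$ is arbitrary. For (b), apply Theorem 3.8 with $L=\ln\gamma$ and arbitrarily large $M$.

For (c), let $X$ be the excess of the ratio over $1+\ln\gamma$, and let $Y=\frac{1-\eta}\eta(1+\ln\gamma)$. By (6), $X\le Y$. If $\eta\ge1/2$, then (6) also gives $X\le3\kappa+\kappa^2\ln R$. If $\eta<1/2$, then $\kappa>1/3$, and Theorem 3.3 with $\mu=\bar\eta\ge1/R$ gives
$$X\le1+\ln R+\kappa^2\ln R\le3\kappa+10\kappa^2\ln R.$$

In the other direction, Lemma 3.5(b) gives $X\ge1-\bar\eta\ge\kappa/2$. It therefore suffices to prove
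$$X\ge\min\{Y/2,\ \kappa^2\ln R/1200\}.\tag{9}$$
With $M=8$, we have $k\le9/\eta$ and $J+2\le3+8L/(1-\eta)$. So for $0\le L\le\ln\gamma$, Theorem 3.8 shows that
$$\ln R\ge\frac{150}\eta\Big(1+\frac L{1-\eta}\Big)\quad\Longrightarrow\quad X\ge\frac{1-\eta}{2\eta}(1+L).\tag{10}$$
Three cases cover all parameters.

- If $\ln R<600$, then (9) follows from $X\ge\kappa/2$.
- If $\ln R\ge300/\eta$, apply (10) with $L=\min\{\ln\gamma,\ \eta(1-\eta)\ln R/300\}$ and use $1-\eta\ge\kappa$.
- If $600\le\ln R<300/\eta$, put $\eta'=300/\ln R\in(\eta,1/2]$. Every $\eta'$-balanced input is $\eta$-balanced. Applying (10) with $\eta'$ and $L=0$ gives $X\ge1/(4\eta')=\ln R/1200$. ∎

### 3.5 Pricing Each Resource Separately

Under its balance assumption, [1] applies one pricing function to every resource. No nondecreasing function used in this way attains the coefficient $\kappa^2$.

**Theorem 3.10.** Let $P$ be nondecreasing. Suppose a mechanism posts the unit price $P(\rho_r)/R$ for each resource $r$ and serves every user who accepts and fits. If it is $\alpha$-competitive under Assumptions 1–3 for some $\delta>0$, then
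$$\alpha\ge1+\ln\gamma-\ln\big(1/R+\gamma^{\eta-1}\big).$$
In particular, $\alpha\ge\ln\gamma+\ln R$ whenever $\gamma^{1-\eta}\ge R$.

*Proof.* Let $u_0=(1+\ln\gamma)/\alpha$, which is at most 1 by Lemma 3.5(b). Let $\hat P(u)=\max\{1,e^{\alpha u-1}\}$.

Fix $u<u_0$, and take $g\in[1,\gamma]$ with $1+\ln g>\alpha u$. By Lemma 3.4, a sufficiently fine ramp from 1 to $g$ raises every utilization above $u$ by a margin independent of $N$. For large $N$, some user therefore buys at a utilization above $u$, so $P(u)\le g$. Taking the infimum over $g$ gives $P(u)\le\hat P(u)$.

Now start afresh with $N$ users, each of demand $d=u_0(1,\eta,\dots,\eta)/N$. Give each the value $\frac1R\sum_rd_r\hat P(\rho_r)$, evaluated on arrival. These users satisfy Assumption 1, and all are served. At the end, $\max z=1+\ln\gamma$. Since $\hat P$ is nondecreasing and $\alpha\int_0^u\hat P\le e^{\alpha u-1}$,
$$A\le\frac\alpha R\int_0^{u_0}\hat P+\alpha\int_0^{\eta u_0}\hat P\le\frac\gamma R+\gamma^\eta.$$
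Apply Lemma 3.5(a) with $B=\gamma/R+\gamma^\eta$. ∎

## 4 Pricing Balanced Demands with Resource Recycling

We turn to the elastic model of [1]. Fix $\lambda>1$. User $i$ has a length $\ell_i$ and a window of $\lceil\lambda\ell_i\rceil$ consecutive time slots. If served, it occupies $d_i$ in $\ell_i$ slots of its window. These slots are chosen on arrival and need not be consecutive. Every resource has capacity 1 in every slot.

Assumption 1 becomes $1\le v_i/(\ell_i\bar d_i)\le\gamma$, and Assumptions 2 and 3 are unchanged. Lengths are unbounded, and windows may arrive in any order. The offline solution has the same freedom to choose slots. Let $\alpha^*_\lambda$ be the optimal ratio, defined as in Definition 3.1, and put
$$G=\frac{\gamma\lambda}{\lambda-1}.$$

**Lemma 4.1.** For every $H\ge1$, there are deterministic posted prices whose ratio, as $\delta\to0$, is at most
$$1+\Big(1+\frac4H\Big)U(\ln\Gamma)+o(1),\qquad\text{where}\quad\Gamma=\frac{G(H+1)^2}{\eta^2}.$$

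*Proof.* Take $q=\kappa^{-2}$, $\mu=\eta/(H+1)$ and $\alpha=U(\ln\Gamma)/(1-\delta)$. For slot $t$, let $z^t$ be $\alpha$ times its utilization vector. Post the prices $\mu p(z^t)$ in that slot, and define $f_t=\mu(\Psi(z^t)-1)$. These numbers are nonnegative and never decrease.

A user whose window has average $f_t$ at least $\gamma H$ is quoted an infinite price. Every other user is quoted the total price of its $\ell_i$ cheapest slots.

*Feasibility.* Suppose slot $t$ is chosen for a demand $d$, and slot $s$ of the same window is not. Then
$$\Psi(z^s)\max d\ge\langle p(z^s),d\rangle\ge\langle p(z^t),d\rangle\ge\eta\,\Psi(z^t)\max d.$$
The unchosen slots form at least a fraction $(\lambda-1)/\lambda$ of the window. The average of $\Psi$ over the window is below $1+\gamma H/\mu\le\gamma(H+1)^2/\eta$. Hence $\Psi(z^t)\le\Gamma$. By (3), every utilization in slot $t$ is at most $1-\delta$, so the user fits.

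*Welfare.* From now on, $f_t$ denotes its final value, and $F=\sum_tf_t$. Lemma 3.2 gives $F\le\alpha e^{q\alpha\delta}V_{ol}$.

Any finite family of intervals has a subfamily with the same union that covers each slot at most twice. Hence windows on which $f_t$ averages at least $b$ cover at most $2F/b$ slots in total. Divide the users of an optimal solution into three groups.

- Those served online contribute at most $V_{ol}$.
- Those quoted an infinite price lie within $2F/(\gamma H)$ slots. A slot yields value at most $\gamma$, so they contribute at most $2F/H$.
- The others declined a finite quote. That quote exceeded $\ell_i\eta\max d_i$, and it was at most $\ell_i\max d_i$ times the window average of $f_t+\mu$. So $f_t$ averages at least $\eta-\mu=\mu H$ on their windows, whose union $W$ has at most $2F/(\mu H)$ slots. By Lemma 3.2, each such user's value is below the final price of its offline slots. Together they contribute at most $\sum_{t\in W}(f_t+\mu)\le F+2F/H$.

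Thus $V_{opt}\le V_{ol}+(1+4/H)F$. ∎

**Lemma 4.2.** For $0<\epsilon<1$,
$$\alpha^*_\lambda\ge(1-\epsilon)\,\alpha^f\big(R,\eta,\max\{1,\epsilon G/2\}\big).$$

*Proof.* Take an $\alpha$-competitive algorithm for the elastic model. We convert it into a fractional algorithm for the basic model in two ways.

First, replace each basic user by $n=\lceil\lambda\rceil$ copies of length 1 with window $\{1,\dots,n\}$. Serve the original user in proportion to the expected fraction of its copies that are served. This is feasible, and copying multiplies the offline optimum by at least $n$. Hence $\alpha\ge\alpha^f(R,\eta,\gamma)$.

Second, suppose that $\gamma'=\epsilon\gamma/(\lambda-1)$ exceeds $\gamma$, and fix a large integer $n$. Replace a basic user $(d,v)$ with $g=v/\bar d\in[1,\gamma']$ by a job with demand $d$, a window starting at slot 1, and
$$\text{length }\ \ell=\lfloor n\max\{1,g/\gamma\}\rfloor,\qquad\text{value }\ \ell\min\{g,\gamma\}\bar d\in[(n-1)v,\ nv].$$
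A served job skips at most $(\lambda-1)\ell+1\le\epsilon n+1$ slots of its window. It therefore occupies at least a fraction $c=1-\epsilon-1/n$ of the first $n$ slots. So it is feasible to serve each basic user to the extent of $c$ times its job's acceptance probability.

Every feasible set of basic users remains feasible after the replacement. The fractional algorithm therefore earns at least $c(n-1)V_{opt}/(n\alpha)$, where $V_{opt}$ is the basic optimum. Letting $n\to\infty$ gives $\alpha\ge(1-\epsilon)\alpha^f(R,\eta,\gamma')$.

The lemma follows because $\max\{\gamma,\gamma'\}\ge\max\{1,\epsilon G/2\}$ and $\alpha^f$ is nondecreasing in its last argument. ∎

**Theorem 4.3.** Fix $\eta\in(0,1)$ and let $\Lambda=2+\ln G$. With implied constants depending only on $\eta$,
$$\alpha^*_\lambda\le\min\Big\{\ln G+\kappa^2\ln R,\ \frac{\ln G}\eta\Big\}+O(\ln\Lambda).$$
Moreover:

(a) If $R\to\infty$ and $\ln R=o(\ln G)$, then $\alpha^*_\lambda=\ln G+(\kappa^2+o(1))\ln R\pm O(\ln\Lambda)$.

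(b) For each $G$ and all sufficiently large $R$, we have $\alpha^*_\lambda=(\ln G)/\eta\pm O(\ln\Lambda)$.

*Proof.* For the upper bound, take $H=\Lambda$ in Lemma 4.1. Then $\ln\Gamma=\ln G+O(\ln\Lambda)$. The function $U$ is $(1/\eta)$-Lipschitz, and $U(\ln\Gamma)/H=O(1)$.

For the lower bounds, take $\epsilon=1/\Lambda$ in Lemma 4.2 and put $g=\max\{1,G/(2\Lambda)\}$. By (6), $\alpha^f(R,\eta,g)\le\Lambda/\eta$, so $\alpha^*_\lambda\ge\alpha^f(R,\eta,g)-1/\eta$. Since $\ln g\ge\ln G-\ln(2\Lambda)$, parts (a) and (b) of Theorem 3.9 give the result. ∎

## 5 Concluding Remarks

For small balanced jobs and unbounded total demand, we have determined the additional competitive cost of multiple resources up to constant factors. The constants are exact asymptotically when either the value range or the number of resources dominates. In the first regime, one threshold governs both bounds. Coupled prices are monotone on balanced bundles at $q=\kappa^{-2}$, and just above that value an adversary can make the same potential outgrow the logarithm of the welfare.

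Two questions remain open. We have not determined the exact constant when $\ln R$ and $\ln\gamma$ are comparable. We have also not combined balance with the finite scarcity levels studied in [1].

## A Proof of Claim 3.6

Let $A_0$ be the current value of $A$. Let $E$ denote averaging with the current weights $\pi(z)$, which we keep fixed throughout the proof. Set $\omega=\epsilon\kappa/4\le1/40$, so that $\sigma=\epsilon\omega$, and set $\tau=\sigma/10$. Every batch has an even number $N\ge\alpha/\omega$ of users. One user therefore accounts for an amount of at most $\omega$.

**The two bundles.** Start from $\xi=-\mathbf1$ and raise its coordinates continuously to 1, one at a time, stopping when $E[\xi]=0$. At most one coordinate then lies strictly between $-1$ and $1$, so $E[\xi^2]\ge1-\epsilon$. Define
$$a^+=\mathbf1+\kappa\xi,\qquad a^-=\mathbf1-\kappa\xi.$$
Both lie in $K$, because $(1-\kappa)/(1+\kappa)=\eta$. Their coordinates lie in $[\eta,2]$. Hence any batch value in $[A_0,2A_0]\subseteq[2,\eta\gamma]$ is admissible for either bundle.

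The continuation uses only these bundles. Let $T$ be the total amount taken so far in the continuation, and let $D$ be the amount of $a^+$ minus the amount of $a^-$. Then $\Delta z=T\mathbf1+\kappa D\xi$, so
$$\Delta\phi=T+\frac1q\ln E\big[e^{q\kappa D\xi}\big]\ge T,\tag{11}$$
where the last step is Jensen's inequality.

Offer $(a^+,A_0)$ and $(a^-,A_0)$, and let $x^+$ and $x^-$ be the amounts taken. Replacing $\xi$ by $-\xi$ if necessary, we may assume $x^+\ge x^-$.

**Case 1: $x^++x^-\ge\sigma$.** End the continuation here. Then $\Delta\ln A=\ln(1+T)\ge\ln(1+\sigma)$. Since $\ln(1+T)\le T/\sqrt{1+T}$, inequality (11) gives
$$\frac{\Delta\phi}{\Delta\ln A}\ge\sqrt{1+\sigma}\ge1+\frac\sigma4.$$

**Case 2: $x^++x^-<\sigma$.** For $j=1,2,\dots$, offer the batch $(a^+,A_0(1+2j\tau))$. Stop, possibly within a batch, as soon as $T\ge\omega$.

*Growth of $A$.* Write $A=A_0(1+s)$. Once batch $j$ is complete, half of it together with half of the $a^-$ batch exactly fills every resource. This allocation has value $A_0(1+j\tau)$, so $s\ge j\tau$.

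Put $u=1+2\tau+2s$. Whenever a user of the continuation arrives, its batch therefore has value at most $A_0u$. This includes the two opening batches. Taking an amount $x$ from that user multiplies $u$ by at most $1+2x\le e^{2x}$. Hence, at all times,
$$1+2\tau+2s\le(1+2\tau)e^{2T}.\tag{12}$$

While $T<\omega$, the right side is below 2. So every batch value offered lies in $[A_0,2A_0]$, and only finitely many batches are offered. At the end, $\omega\le T\le2\omega$. All batch values are at least $A_0$, so $s\ge T\ge\sigma$, which proves the first assertion.

By (12) and Bernoulli's inequality,
$$1+s\le1+(1+2\tau)\frac{e^{2T}-1}2\le\big(e^T\cosh T\big)^{1+2\tau}.$$
Using $\ln\cosh T\le T^2/2$, we obtain
$$\Delta\ln A\le\Big(1+\frac\sigma5\Big)\Big(T+\frac{T^2}2\Big).\tag{13}$$

*Growth of $\phi$.* We have $D=T-2x^-$ and $2x^-<\sigma\le\epsilon T$, so $(1-\epsilon)T\le D\le T$. Put $t=q\kappa D$. Since $q\le2/\kappa^2$, we have $0\le t\le4\omega/\kappa=\epsilon$. The inequalities $e^y\ge1+y+y^2/2+y^3/6$ and $\xi_r^3\ge-\xi_r^2$ give
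$$E[e^{t\xi}]\ge1+(1-\epsilon)\Big(1-\frac\epsilon3\Big)\frac{t^2}2.$$
With $\ln(1+y)\ge y-y^2/2$ for $y\ge0$, this yields $\ln E[e^{t\xi}]\ge(1-2\epsilon)t^2/2$. Substituting in (11),
$$\Delta\phi\ge T+\frac{(1-2\epsilon)(1-\epsilon)^2}{1-5\epsilon}\cdot\frac{T^2}2\ge T+(1+\epsilon)\frac{T^2}2.\tag{14}$$

*Comparison.* Since $T\ge\omega$, we have $\epsilon T/(2+T)\ge\sigma/(2+\omega)\ge0.49\,\sigma$. Dividing (14) by (13) gives
$$\frac{\Delta\phi}{\Delta\ln A}\ge\frac{1+\epsilon T/(2+T)}{1+\sigma/5}\ge\frac{1+0.49\,\sigma}{1+\sigma/5}\ge1+\frac\sigma4.\qquad∎$$
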